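# The Price of Convexity in Orthogonal Statistical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage learning with a self-concordant loss pays the square of the nuisance error in general, and only its fourth power when the loss is Neyman orthogonal. For semi-parametric logistic regression, Liu, Cinelli and Harchaoui (2022) obtain the square. We ask how much any other convex loss can gain. With $n$ observations and nuisance error $\epsilon$, the best squared error is $1/n+\epsilon^4+\min\{\epsilon^2,1/(np)\}$, where $p$ is a half-space depth of the origin among the covariates. The lower bound is non-asymptotic and covers every convex loss. Self-concordant losses match it, up to polynomial factors and a choice between two versions of the depth that agree in our examples. General estimators do not pay the last term. The factor $1/p$ is of order $2^d$ for $d$ binary treatments, exponential in the slope for one centered covariate, and infinite for positive doses.

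## 1 Introduction

In many learning problems a nuisance component is fitted first and then treated as a black box. Orthogonal statistical learning (OSL; Foster and Syrgkanis, 2023) fits the target by minimizing a loss. Double machine learning (Chernozhukov et al., 2018) fits it by solving a score equation. Liu, Cinelli and Harchaoui (2022), henceforth LCH, analyze OSL for pseudo self-concordant losses, which are convex at every observation. Their bound has a variance term, an effective dimension divided by $n$, and a nuisance term. The latter is $\epsilon^2$ in general (the *slow rate*) and $\epsilon^4$ under Neyman orthogonality (the *fast rate*).

The two examples of LCH leave open whether these hypotheses are compatible beyond least squares. In their partially linear model the loss is orthogonal but quadratic. In their logistic model,
$$
\mathbb P(Y=1\mid X,W)=\sigma\big(\theta^\top X+g(W)\big),\qquad \sigma(a)=(1+e^{-a})^{-1},\qquad Y\in\{0,1\},
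$$
the loss is self-concordant but not orthogonal, and they obtain the slow rate. LCH suggest that an orthogonal risk can be built by projecting the score and integrating it. Here the projected score is $(x-\bar X)\{\sigma(\theta^\top x+g)-y\}$, where $\bar X$ is a weighted conditional mean of $X$. Its Jacobian is a multiple of $(x-\bar X)x^\top$, which in general is neither symmetric nor positive semi-definite. So that recipe gives no convex loss, and the question is whether some other construction does.

To pose it, let $Q$ be the law of $(X,W)$, with $X\in\mathbb R^d$, and let $P_{\theta,g,Q}$ be the law of $Z=(X,W,Y)$. We condition on the first stage and allow it to estimate both $g$ and $Q$.

> **Convex OSL procedure**
>
> - *First stage.* The learner receives $\hat g$, $\hat Q$, and a ball $\mathbb B$ with center $\theta_\circ$ and radius $r$ that contains $\theta$.
> - *Second stage.* The learner chooses a loss $\ell(t;z)$ that is convex in $t$. It then outputs a minimizer $\hat\theta$ of $L_n(t)=\frac1n\sum_{i=1}^n\ell(t;Z_i)$, computed on a fresh i.i.d. sample.

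Our main contribution is a lower bound for every such procedure (Theorem 1), together with a matching self-concordant loss (Theorem 2). The fast rate is available only at an effective sample size $np$, where $p$ measures the information in the observations lying on the far side of the origin. When $p$ is small, no convex loss improves on the slow rate of LCH by more than polynomial factors until $n\epsilon^2$ exceeds $1/p$. The data impose no such limit (Proposition 3).

Section 2 states the results and outlines the argument. Section 3 interprets them and reviews earlier work. Section 4 gives examples, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Main Results

### 2.1 Preliminaries

**Notation.** Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ hides only such constants. We write $\hat{\mathbb E}$ for expectation under $\hat Q$, and set
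$$
a_\circ=\theta_\circ^\top X+\hat g(W),\qquad v=\sigma'(a_\circ),\qquad \bar X=\hat{\mathbb E}[vX\mid W]\,/\,\hat{\mathbb E}[v\mid W].
$$
The logarithms of $\sigma$, $1-\sigma$ and $\sigma'=\sigma(1-\sigma)$ are 1-Lipschitz. Hence, for $|a-a_\circ|\le3$,
$$
\sigma(a)\asymp\sigma(a_\circ),\qquad 1-\sigma(a)\asymp1-\sigma(a_\circ),\qquad \sigma'(a)\asymp\sigma(a)\{1-\sigma(a)\}\asymp v. \tag{1}
$$

**Depth.** The following quantities govern the rates.

**Definition 1.** For a margin $\gamma\in(0,1]$, the upper and lower depths are
$$
p_\gamma^+=\min_{\|u\|=1}\hat{\mathbb E}\big[v\,\mathbf 1\{u^\top X<\gamma\}\big],\qquad
p_\gamma^-=\operatorname*{ess\,inf}_W\ \inf_{\|u\|=1}\hat{\mathbb E}\big[v\,\mathbf 1\{X=0\text{ or }u^\top X\le-\gamma\}\mid W\big].
$$

The minimum is attained, by lower semicontinuity. Both are versions of Tukey's (1975) half-space depth of the origin, with observations weighted by the curvature $v$.

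**Self-concordance and orthogonality.** A convex function $F$ is pseudo self-concordant with parameter $R$ if $|\mathrm D^3F[w,w,w]|\le R\|w\|\,\mathrm D^2F[w,w]$ everywhere (Bach, 2010). A loss is Neyman orthogonal if its expected gradient at the true target has zero derivative in the nuisance. We will use
$$
\phi(a,y)=(1-y)(e^a+a)+y(e^{-a}-a),\qquad \partial_a\phi(a,y)=\frac{\sigma(a)-y}{\sigma'(a)},\qquad |\partial_a^3\phi|=\partial_a^2\phi .
$$

**Definition 2.** A *balancing field* is a function $A(X,W)\in\mathbb R^d$ with $\hat{\mathbb E}[A\mid W]=0$ such that $A=\kappa X$, for a scalar $\kappa(X,W)\ge v$, wherever $X\ne0$. Its loss is
$$
\ell_A(t;Z)=\begin{cases}\kappa\,\phi\big(t^\top X+\hat g(W),Y\big),&X\neq0,\\ t^\top A\;\partial_a\phi\big(\hat g(W),Y\big),&X=0.\end{cases}
$$

### 2.2 Assumptions

**Assumption 1 (Localization).** We have $\|X\|\le1$. For some $r,\epsilon\in(0,1]$ and $\eta\in(0,1/2]$, the data law belongs to
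$$
\mathcal P=\Big\{P_{\theta,g,Q}:\ \|\theta-\theta_\circ\|\le r,\ \ \|g-\hat g\|_\infty\le\epsilon,\ \ \|dQ/d\hat Q-1\|_\infty\le\eta\Big\}.
$$

These are strong first-stage guarantees, which makes the lower bound stronger. The case $r=1$, $\eta=\epsilon$ represents a nuisance learned to accuracy $\epsilon$ with no accurate pilot estimate of the target.

**Assumption 2 (Convexity).** The loss is real-valued on a set $\Theta\supseteq\mathbb B$, measurable in $z$, and convex in $t$ on $\mathbb B$ for every $z$.

The loss may depend on $n,r,\epsilon,\eta,\theta_\circ,\hat g$ and $\hat Q$. It may be non-smooth, include a penalty, and have no finite moments. A loss that meets the self-concordance assumption of LCH around every point of $\mathbb B$ satisfies Assumption 2. If $L_n$ has several minimizers over $\Theta$, we charge the worst one. If it has none, the error is infinite.

The last assumption is needed only for upper bounds.

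**Assumption 3 (Identifiability).** $\hat{\mathbb E}[v(X-\bar X)(X-\bar X)^\top]\succeq\lambda I_d$ for some $\lambda>0$.

We report squared errors. By (1) and convexity, the excess logistic risk of $\hat\theta$ at the true nuisance lies between $c\lambda\min\{1,\|\hat\theta-\theta\|^2\}$ and $\|\hat\theta-\theta\|^2$. The results therefore carry over to excess risk, with a factor $c\lambda$ in the lower bounds.

### 2.3 Main Results

**Theorem 1 (Lower bound).** *Under Assumptions 1 and 2, let $n\ge1$, $\gamma\in(0,1]$ and*
$$
\beta=\min\Big\{r,\ \ n^{-1/2}+\epsilon\eta+\gamma\min\big\{\epsilon,\ \gamma\eta r,\ (np_\gamma^+)^{-1/2}\big\}\Big\}.
$$
*There is a law in $\mathcal P$ under which $\|\hat\theta-\theta\|>c\beta/d$ with probability at least $1/500$.*

**Theorem 2 (Upper bounds).** *Under Assumptions 1 and 3, take $\Theta=\mathbb B$. The following hold uniformly over $\mathcal P$.*

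*(a) The logistic loss gives $\mathbb E\|\hat\theta-\theta\|^2\le C\lambda^{-2}(1/n+\epsilon^2)$.*

*(b) If $p_\gamma^->0$, there is a balancing field $A$ whose loss gives*
$$
\mathbb E\|\hat\theta-\theta\|^2\le\frac{C}{\lambda^2\gamma^2}\Big[\frac1{np_\gamma^-}+\epsilon^2(\epsilon+\eta)^2\Big].
$$
*This loss is pseudo self-concordant with parameter 1 and Neyman orthogonal in the nuisance $(g,A)$.*

Part (a) is the slow rate of LCH in the form we need. The next benchmark is a standard one-step argument.

**Proposition 3 (Benchmark).** *Under Assumptions 1 and 3, for $n\ge2$, there is an estimator with*
$$
\sup_{\mathcal P}\mathbb E\|\check\theta-\theta\|^2\le C\lambda^{-6}\big[1/n+\epsilon^2(\epsilon+\eta)^2\big].
$$
*If $r\le\epsilon$, a convex quadratic loss attains this bound.*

Let $\mathfrak R_{\rm cvx}$ be the infimum of $\sup_{\mathcal P}\mathbb E\|\hat\theta-\theta\|^2$ over all losses satisfying Assumption 2. Theorems 1 and 2 immediately give the following.

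**Corollary 4.** *Let $r=1$, $\eta=\epsilon$, and $\Phi(p)=\frac1n+\epsilon^4+\min\{\epsilon^2,\frac1{np}\}$. Under Assumptions 1 and 3, for all $\gamma,\gamma'\in(0,1]$,*
$$
\frac{c\gamma^4}{d^2}\,\Phi(p_\gamma^+)\ \le\ \mathfrak R_{\rm cvx}\ \le\ \frac{C}{\lambda^2\gamma'^2}\,\Phi(p_{\gamma'}^-).
$$

Theorem 1 comes from a conflict among three requirements. Insensitivity to $Q$ forces the gradient of the loss to be a multiple $h(X,W)$ of the residual. Convexity forces $h$ to point along $X$. Insensitivity to $g$ forces $h$ to average to zero, and only observations on the far side of the origin can bring that about.

To make this precise, fix a unit vector $u$ attaining $p_\gamma^+$, and consider the two balls
$$
\mathcal T=\Big\{\theta_\circ\pm\tfrac r4u+\tfrac{r\gamma}{16}b:\ \|b\|\le1\Big\}.
$$
Let $G_t(z)$ be the minimum-norm subgradient of $\ell(\cdot;z)$ at $t\in\mathcal T$. The loss has no natural scale, so we take one from its own fluctuations:
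$$
\rho_\star=\inf\Big\{\rho>0:\ P^n\Big(\Big\|\sum_{i}G_t(Z_i)\Big\|>\rho\Big)\le\tfrac1{20}\ \text{ for all }t\in\mathcal T\text{ and }P_{t,g,Q}=P\in\mathcal P\Big\}.
$$
For $\rho>\rho_\star$, put $f_{t,w}=T(w^\top G_t/\rho)$, where $T(y)=\max\{-1,\min\{1,y\}\}$. Clipping makes all moments finite and preserves the monotonicity of subgradients.

**Lemma 5.** *If $t\in\mathcal T$, $\|w\|\le2$, and $P\in\mathcal P$ has target $t$, then $n|\mathbb E_Pf_{t,w}|\le C$ and $n\mathbb E_Pf_{t,w}^2\le C$.*

The three requirements upgrade this bound on the mean to a bound on the absolute mean. Write $P_t=P_{t,\hat g,\hat Q}$.

**Lemma 6.** *If $t\in\mathcal T$ and $\|w\|=1$, then $n\mathbb E_{P_t}|f_{t,w}|\le C/\beta$.*

As a result, the empirical subgradient barely responds when the true target moves by much less than $\beta$.

**Lemma 7.** *Let $t\in\mathcal T$, $P_{t,g,Q}\in\mathcal P$ and $0<s\le r/2$. Let $V$ and $V^\xi$ be the values of $\sum_iG_t(Z_i)$ on samples from $P_{t,g,Q}$ and from $P_{t-s\xi,g,Q}$, where $\xi$ is a unit vector. The samples can be coupled, for all $\xi$ at once, so that for every unit vector $w$,*
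$$
\mathbb E\min\{1,|w^\top(V^\xi-V)|/\rho\}\le Cs/\beta .
$$

An accurate minimizer requires such a response, and this gives Theorem 1.

## 3 Discussion

**Table 1.** Squared error for $r=1$ and $\eta=\epsilon$, up to factors polynomial in $d$, $B$, $1/\gamma$ and $1/\lambda$. In every row, Proposition 3 gives $1/n+\epsilon^4$.

| Design | Depth | Best convex loss |
|---|---|---|
| Origin well inside the design | constant | $1/n+\epsilon^4$ |
| $d$ binary treatments | $2^{-d}$ | $1/n+\epsilon^4+\min\{\epsilon^2,2^d/n\}$ |
| Centered covariate, slope $2B$ | $e^{-B}$ | $1/n+\epsilon^4+\min\{\epsilon^2,e^B/n\}$ |
| Positive doses | $0$ | $1/n+\epsilon^2$ |

**Convergence rate and effective dimension.** The logistic loss has a small variance term and a large nuisance term. Corollary 4 says what it costs to reduce the second. Suppose a family of convex losses guarantees squared error $D/n+D'\epsilon^4$ for all $n$ and $\epsilon$. Taking $n=\lceil1/(p_\gamma^+\epsilon^2)\rceil$ and letting $\epsilon\to0$ gives
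$$
D\ge\frac{c\gamma^4}{d^2p_\gamma^+}.
$$
The constant $D$ plays the role of the effective dimension in LCH. It can thus be exponentially large for *every* convex loss with the fast rate. When $p_\gamma^+=0$, no such guarantee exists. In the other direction, Theorem 2(b) upgrades the logistic example of LCH to the fast rate whenever the lower depth is not small.

**Scope.** The lower bound concerns the two-stage procedure with nuisance $(g,Q)$. It leaves three ways out.

1. *A pilot for the target.* When $p_\gamma^+=0$ and $\eta=\epsilon$, Theorem 1 gives error of order at least $\epsilon r$ for fixed $d$ and $\gamma$. For $n\ge\epsilon^{-4}$, the fast rate therefore needs a pilot as accurate as the nuisance itself. Proposition 3 shows that this suffices, and its estimator builds such a pilot in an extra stage.
2. *A different nuisance.* Learning $g+\theta^\top m$ in place of $g$ moves the origin to $m$. This helps only if $m$ is deep. Section 4.2 shows that no fixed $m$ is deep for all parameter values.
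3. *An exactly known design.* The depth term in Theorem 1 vanishes as $\eta\to0$. We do not determine the rate in that case.

**Orthogonal losses and orthogonal scores.** Foster and Syrgkanis (2023) and Nekipelov et al. (2022) construct orthogonal losses using a preliminary estimate of the target. Theorem 1 shows when that device cannot be dispensed with. Orthogonal and doubly robust scores for the logistic model are given by Tchetgen Tchetgen et al. (2010), Tan (2019) and Liu, Zhang and Zhou (2021). The function $\phi$ is a known calibration loss (Zhao, 2019; Tan, 2020). Our fields $A$ are a form of non-negative balancing weights (Zubizarreta, 2015).

Lower bounds with black-box nuisances were introduced by Balakrishnan et al. (2023) and developed by Jin and Syrgkanis (2025), Jin, Mackey and Syrgkanis (2025) and Gu et al. (2026). Those bounds apply to all estimators, so by Proposition 3 they cannot detect the depth term.

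The closest earlier results compare classes of estimators. Dimitriadis et al. (2020) show that losses can have larger asymptotic variance than scores for vector-valued functionals, because scores need not be integrable; see also Frongillo and Kash (2015). Feng et al. (2024) find the smallest asymptotic variance of a convex loss in linear regression. Our gap is a finite-sample gap in rates, and it holds for losses tuned to $n$. It is already present for $d=1$, where every score is integrable.

## 4 Applications and Examples

Unless stated otherwise, $r=1$, $\eta=\epsilon$, and $X$ is independent of $W$ under $\hat Q$.

### 4.1 Treatment Effect Estimation

**Multiple binary treatments.** Let $X$ be uniform on $\{0,1/\sqrt d\}^d$ under $\hat Q$, with $\theta_\circ=0$ and $\hat g=0$. Then $v=1/4$ and $\lambda=1/(16d)$. For $u=(1,\dots,1)/\sqrt d$, we have $u^\top X\ge1/d$ unless $X=0$. Hence $p^+_{1/d}\le2^{-d}/4\le p_1^-$, and
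$$
c\,d^{-6}\,\Phi(2^{-d})\le\mathfrak R_{\rm cvx}\le C\,d^2\,\Phi(2^{-d}).
$$
For instance, take $n=2^d$ and the customary nuisance rate $\epsilon=n^{-1/4}$. Up to powers of $\log n$, the best convex loss has squared error $n^{-1/2}$, while Proposition 3 gives $n^{-1}$.

**Double robustness in the partially linear model.** The proof of Theorem 1 uses only the comparisons (1), over the range of linear predictors in $\mathcal P$. It therefore also applies to
$$
\mathbb P(Y=1\mid X,W)=\theta^\top X+g(W),
$$
with $\theta_\circ=0$, $\hat g=1/2$, $r=1/8$, $\epsilon\le1/8$ and $v=1/4$. Let the dose $X$ lie in $[1/2,1]$, so that $p^+_{1/2}=0$. Then every convex loss has worst-case error at least $c\min\{\epsilon,\eta\}$.

By contrast, the score $(X-\hat{\mathbb E}[X\mid W])(Y-\theta X-\hat g(W))$ of Robins et al. (1992) has mean $O(\epsilon\eta)$ at the truth. So no convex loss is doubly robust in this model.

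**Remark 1.** This is consistent with the fast rate that LCH prove for the partially linear model. Their outcome nuisance is $\mathbb E[Y\mid W]$ rather than $g$, which moves the origin to $\mathbb E[X\mid W]$.

### 4.2 Semi-Parametric Logistic Regression

Self-concordant analysis is valued for avoiding constants that are exponential in the size of the parameter. Such constants are unavoidable for proper learners under misspecification (Hazan et al., 2014). Here they return in a well-specified model once the fast rate is demanded.

Let $d=1$ and let $X$ be uniform on $[-1,1]$ under $\hat Q$. Take $\theta_\circ=2B$ and $\hat g=-B$, with $B\ge4$. The covariate is centered, and both outcomes are common. Since $v\asymp e^{-|2BX-B|}$, integration gives
$$
p^+_{1/B}\asymp p^-_{1/B}\asymp e^{-B}/B,\qquad \lambda\ge cB^{-3}.
$$
Hence
$$
cB^{-4}\,\Phi(e^{-B}/B)\le\mathfrak R_{\rm cvx}\le CB^{8}\,\Phi(e^{-B}/B).
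$$
The bounds of Theorem 2(a) and Proposition 3 are polynomial in $B$. A convex loss can thus have a constant polynomial in $B$, or the fast rate, but not both.

**Remark 2.** Recentering at a fixed $m\in[-1,1]$ does not remove the exponential. If $m\le0$, the covariate $(X-m)/2$ has upper depth at most $Ce^{-B}$ at margin $1/(2B)$. If $m\ge0$, the same holds in the mirror-image model.

## 5 Conclusion

In semi-parametric logistic regression, the depth of the origin decides whether a convex loss can improve on the slow rate of LCH. At large depth, an explicit self-concordant loss attains the fast rate. At small depth, every convex loss pays either the slow rate or a variance inflated by the inverse depth, although other estimators pay neither. We have not determined the sharp polynomial factors, or the rate for designs whose upper and lower depths differ greatly.

## Appendix

Appendix A proves the lower bound, and Appendix B proves the upper bounds. Three auxiliary lemmas are collected in Appendix C.

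## A Proof of Theorem 1

We first check that $\rho_\star<\infty$. The set $\mathcal T$ lies in the ball of radius $5r/16$ about $\theta_\circ$. Hence $\|G_t(z)\|\le\Lambda(z)$, where $\Lambda(z)<\infty$ is the Lipschitz constant of $\ell(\cdot;z)$ on the ball of radius $r/2$. By (1), every $P\in\mathcal P$ satisfies $P\le CP_{\theta_\circ}$. So $nP(\Lambda>M)\le1/20$ for all $P\in\mathcal P$ once $M$ is large, and then $\rho_\star\le nM$.

**Proof of Lemma 5.** Apply Lemma 8 to $\zeta_i=w^\top G_t(Z_i)/\rho$. Its hypothesis holds because $\rho>\rho_\star$ and $\|w\|\le2$. ∎

**Proof of Lemma 6.** Fix $t\in\mathcal T$ and let $N(w)=n\mathbb E_{P_t}|f_{t,w}|$. Write $\sigma_t=\sigma(t^\top X+\hat g(W))$. For $\|w\|\le2$, since $Y$ is binary,
$$
f_{t,w}=m+h\,(\sigma_t-Y)
$$
for bounded functions $m,h$ of $(X,W)$. By (1),
$$
N(w)\le n\hat{\mathbb E}|m|+Cn\hat{\mathbb E}[v|h|]. \tag{2}
$$
Lemma 5 and the Cauchy–Schwarz inequality give
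$$
N(w)\le C\sqrt n,\qquad n\hat{\mathbb E}[vh^2]\le C. \tag{3}
$$

*Step 1: perturbing the design.* Let $S=\operatorname{sign}(m)$ and $q=1+\frac\eta2(S-\hat{\mathbb E}S)$. The law with parameters $(t,\hat g,q\hat Q)$ is in $\mathcal P$. Lemma 5, applied to it and to $P_t$, bounds $|\hat{\mathbb E}[qm]|$ and $|\hat{\mathbb E}m|$ by $C/n$. Since
$$
\hat{\mathbb E}[qm]=\hat{\mathbb E}m+\tfrac\eta2\big(\hat{\mathbb E}|m|-\hat{\mathbb E}S\,\hat{\mathbb E}m\big),
$$
we obtain
$$
n\hat{\mathbb E}|m|\le C/\eta. \tag{4}
$$

*Step 2: perturbing $g$.* Under $g=\hat g+\epsilon$, the conditional mean of $f_{t,w}$ is $m-h\Delta$, where
$$
\Delta=\sigma(t^\top X+\hat g(W)+\epsilon)-\sigma_t\asymp\epsilon v.
$$
Step 1 applies equally to this conditional mean and gives $n\hat{\mathbb E}|m-h\Delta|\le C/\eta$. With (2) and (4), this yields
$$
N(w)\le C/(\epsilon\eta). \tag{5}
$$
Lemma 5 also gives $n|\hat{\mathbb E}[h\Delta]|\le C$. Writing $|h|=h+2h_-$, with $h_-=\max\{-h,0\}$, we get
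$$
n\hat{\mathbb E}[v|h|]\le C/\epsilon+Cn\hat{\mathbb E}[vh_-]. \tag{6}
$$

*Step 3: convexity.* Write $t=\theta_\circ-j\frac r4u+\frac{r\gamma}{16}b$, with $j\in\{\pm1\}$ and $\|b\|\le1$. Take any point $t'=\theta_\circ+j\frac r4u+\frac{r\gamma}{16}b'$ of the opposite ball. Then
$$
t'-t=j\tfrac r2w,\qquad w=u+j\tfrac\gamma8(b'-b),\qquad\|w-u\|\le\gamma/4 .
$$
Use this $w$, and let $m'=\mathbb E_{P_{t'}}[f_{t',w}\mid X,W]$, which also satisfies (4). Subgradients are monotone and $T$ is non-decreasing, so $j(f_{t',w}-f_{t,w})\ge0$. Taking conditional expectations under $P_{t'}$ gives
$$
h\cdot j(\sigma_{t'}-\sigma_t)\ge j(m-m')\ge-|m|-|m'|.
$$
On the event $\{u^\top X\ge\gamma\}$ we have $w^\top X\ge3\gamma/4$, and so $j(\sigma_{t'}-\sigma_t)\ge cr\gamma v$. By (4),
$$
n\hat{\mathbb E}\big[vh_-\mathbf 1\{u^\top X\ge\gamma\}\big]\le C/(\gamma\eta r).
$$
On the complement, the Cauchy–Schwarz inequality and (3) give
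$$
n\hat{\mathbb E}\big[vh_-\mathbf 1\{u^\top X<\gamma\}\big]\le C(np_\gamma^+)^{1/2}.
$$
Combining these with (2), (4) and (6), we find
$$
N(w)\le C/\beta_0,\qquad\beta_0:=\min\{\epsilon,\ \gamma\eta r,\ (np_\gamma^+)^{-1/2}\}.
$$

*Step 4: all directions.* The function $N$ is even and subadditive, and $N(kw)\le kN(w)$ for $k\ge1$. Given a unit vector $\xi$, the choices $b'=\pm j\xi$ in Step 3 produce vectors $w_\pm$ with $w_+-w_-=\gamma\xi/4$. Therefore
$$
N(\xi)\le\tfrac4\gamma\{N(w_+)+N(w_-)\}\le C/(\gamma\beta_0).
$$
Together with (3) and (5), this gives $N(\xi)\le C/(n^{-1/2}+\epsilon\eta+\gamma\beta_0)\le C/\beta$. ∎

**Proof of Lemma 7.** Use the same covariates $(X_i,W_i)\sim Q$ for all samples. With independent uniform variables $U_i$, set
$$
Y_i=\mathbf 1\{U_i\le\sigma(t^\top X_i+g(W_i))\},
$$
and define $Y_i^\xi$ likewise with $t-s\xi$ in place of $t$. By (1), $Y_i\ne Y_i^\xi$ with conditional probability at most $Csv$.

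The map $y\mapsto\min\{1,|y|\}$ is subadditive, and $dQ/d\hat Q\le3/2$. So the expectation in the lemma is at most
$$
Cns\,\hat{\mathbb E}\big[v\{|f_{t,w}(X,W,0)|+|f_{t,w}(X,W,1)|\}\big]\le Cns\,\mathbb E_{P_t}|f_{t,w}|,
$$
where we used $v\le C\min\{\sigma_t,1-\sigma_t\}$. Lemma 6 completes the proof. ∎

**Proof of Theorem 1.** Put $K=8\sqrt d$, $\delta=c_0\beta/d$ and $s=K\delta$, where $c_0$ is a small absolute constant. Since $\beta\le r$, we may assume $s\le r/2$. Let $\tau=Cs/\beta$ be the bound of Lemma 7, and choose $c_0$ so that $60\sqrt d\,\tau\le3/1280$.

*A consequence of accuracy.* Suppose that, on the sample with target $t-s\xi$, minimizers exist and all lie within $\delta$ of the target. Let $\hat\theta$ be one of them. Then $\hat\theta\in\mathbb B$, because $5r/16+s+\delta<r$. The point $t$ is not a minimizer, because $s>\delta$. By convexity,
$$
0<n\{L_n(t)-L_n(\hat\theta)\}\le\langle V^\xi,t-\hat\theta\rangle\le s\,\xi^\top V^\xi+\delta\|V^\xi\|.
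$$
Thus accuracy implies
$$
\xi^\top V^\xi>-\|V^\xi\|/K. \tag{7}
$$
It suffices to find $t,g,Q,\xi$ for which (7) fails with probability at least $1/500$.

*The case $\rho_\star>0$.* Take $\rho=2\rho_\star$. By the definition of $\rho_\star$, there are $t\in\mathcal T$ and $P_{t,g,Q}\in\mathcal P$ with $\mathbb P(\|V\|>\rho/4)>1/20$. Draw $\xi$ uniformly from the sphere, independently of everything else. By Lemma 9, the event
$$
\mathcal A=\big\{\|V\|>\rho/4,\ \ \xi^\top V\le-\|V\|/(2\sqrt d)\big\}
$$
has probability at least $3/640$. Let
$$
\mathcal B=\big\{|\xi^\top(V^\xi-V)|\le\rho/(16\sqrt d),\ \ \|V^\xi-V\|\le\rho/4\big\}.
$$
By Lemma 7 with $w=\xi$ and Markov's inequality, the first condition in $\mathcal B$ fails with probability at most $16\sqrt d\,\tau$.

Suppose the second condition fails. By Lemma 9, a further independent uniform direction $w$ then has $|w^\top(V^\xi-V)|\ge\rho/(8\sqrt d)$ with conditional probability at least $3/16$. By Lemma 7 and Markov's inequality, the second condition therefore fails with probability at most $\frac{16}3\cdot8\sqrt d\,\tau$. In total, $\mathbb P(\mathcal B^c)\le60\sqrt d\,\tau\le3/1280$.

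On $\mathcal A\cap\mathcal B$ we have $\|V^\xi\|\le2\|V\|$ and
$$
\xi^\top V^\xi\le-\frac{\|V\|}{4\sqrt d}\le-\frac{\|V^\xi\|}{K},
$$
so (7) fails. This event has probability at least $3/1280>1/500$. Hence (7) fails with at least that probability for some fixed $\xi$.

*The case $\rho_\star=0$.* Fix any $t\in\mathcal T$ and any unit vector $\xi$, and use the law $P_t$. Then $\mathbb P(V\ne0)\le1/20$. Letting $\rho\downarrow0$ in Lemma 7 and averaging over a uniform direction $w$ gives $\mathbb P(V^\xi\ne V)\le\tau$. So $V^\xi=0$, and (7) fails, with probability at least $19/20-\tau>1/500$. ∎

## B Proofs of the Upper Bounds

Fix $P_{\theta,g,Q}\in\mathcal P$. Write $q=dQ/d\hat Q$ and $\hat a=\theta^\top X+\hat g(W)$.

**Proof of Theorem 2(a).** The logistic loss satisfies the hypothesis of Lemma 10 with $\chi=v$. Its gradient at $\theta$ is $X\{\sigma(\hat a)-Y\}$, which has norm at most 1 and mean of norm at most $\epsilon$. Thus $\mathbb E\|\nabla L_n(\theta)\|^k\le C(\epsilon^k+n^{-k/2})$ for $k\in\{2,4\}$. Lemma 10 gives
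$$
\mathbb E\|\hat\theta-\theta\|^k\le C\lambda^{-k}(\epsilon^k+1/n),\qquad k\in\{2,4\}. \tag{8}
$$
∎

**Proof of Theorem 2(b).** Write $p=p_\gamma^-$.

*Step 1: a balancing field.* Let $\mathcal H$ be the set of fields $A_1(X,W)$ that are non-negative multiples of $X$ wherever $X\neq0$ and that satisfy
$$
\|A_1\|\le v/(\gamma p),\qquad\hat{\mathbb E}\|A_1\|\le1/\gamma .
$$
This set is convex, closed and bounded in $L^2(\hat Q)$. Hence $\mathcal K=\{\hat{\mathbb E}[A_1\mid W]:A_1\in\mathcal H\}$ is convex and weakly compact.

Take any square-integrable $U(W)\in\mathbb R^d$, and write $U=\|U\|\xi(W)$ with $\|\xi\|=1$. Let $E=\{X=0\text{ or }\xi^\top X\ge\gamma\}$. Then $\hat{\mathbb E}[v\mathbf 1_E\mid W]\ge p$, so the field
$$
\frac{v\mathbf 1_E}{\gamma\,\hat{\mathbb E}[v\mathbf 1_E\mid W]}\big(X+\xi\mathbf 1\{X=0\}\big)
$$
belongs to $\mathcal H$. Its inner product with $U$ in $L^2(\hat Q)$ is at least $\hat{\mathbb E}\|U\|$.

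Since $\|\hat{\mathbb E}[vX\mid W]\|\le1$, no $U$ separates $-\hat{\mathbb E}[vX\mid W]$ from $\mathcal K$. By the Hahn–Banach theorem, this point belongs to $\mathcal K$. With a corresponding $A_1\in\mathcal H$, the field $A=vX+A_1$ is balancing, and
$$
\hat{\mathbb E}\|A\|\le C/\gamma,\qquad\hat{\mathbb E}[\|A\|^2/v]\le C/(\gamma^2p). \tag{9}
$$

*Step 2: the gradient.* We have $\nabla\ell_A(\theta;Z)=A\psi$, where $\psi=\{\sigma(\hat a)-Y\}/\sigma'(\hat a)$. By Taylor's theorem, the bound $|\sigma''|\le\sigma'$, and (1),
$$
\mathbb E[\psi\mid X,W]=(\hat g-g)(W)+O(\epsilon^2),\qquad\mathbb E[\psi^2\mid X,W]\le C/v .
$$
Because $\hat{\mathbb E}[A\mid W]=0$, we have $\hat{\mathbb E}[qA(\hat g-g)]=\hat{\mathbb E}[(q-1)A(\hat g-g)]$. So (9) gives
$$
\mathbb E\|\nabla L_n(\theta)\|^2\le\frac C{\gamma^2}\Big[\frac1{np}+\epsilon^2(\epsilon+\eta)^2\Big].
$$

*Step 3: the Hessian.* Direct calculation gives $v\,\partial_a^2\phi(a_\circ,Y)=\{Y-\sigma(a_\circ)\}^2=:\chi$. Since $\kappa\ge v$, we have $\nabla^2\ell_A\succeq c\chi XX^\top$ on $\mathbb B$. Also $\mathbb E[\chi\mid X,W]\ge\operatorname{Var}(Y\mid X,W)\ge cv$. Lemma 10 now gives the stated bound.

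Self-concordance follows from $|\partial_a^3\phi|=\partial_a^2\phi$ and $\|X\|\le1$. At the true parameters, $\mathbb E[\partial_a\phi\mid X,W]=0$, which gives orthogonality in $A$. There we also have $\mathbb E[\partial_a^2\phi\mid X,W]=1$, which gives orthogonality in $g$ when $A$ is balanced under $Q$. ∎

**Proof of Proposition 3.** Let $\tilde\theta\in\mathbb B$ minimize the logistic loss on one half of the sample. Define $\tilde a,\tilde v,\tilde X$ as $a_\circ,v,\bar X$, with $\tilde\theta$ in place of $\theta_\circ$. Put $J=\hat{\mathbb E}[\tilde v(X-\tilde X)(X-\tilde X)^\top]$. By (1) and the least-squares property of weighted means, $J\succeq c\lambda I_d$.

Let $\check\theta$ be the average, over the other half of the sample, of
$$
\tilde\theta+J^{-1}(X-\tilde X)\{Y-\sigma(\tilde a)\}. \tag{10}
$$
Set $\Gamma=\|\tilde\theta-\theta\|+\epsilon$. Given $\tilde\theta$,
$$
\mathbb E[Y-\sigma(\tilde a)\mid X,W]=\tilde v\big\{(\theta-\tilde\theta)^\top X+(g-\hat g)(W)+O(\Gamma^2)\big\}.
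$$
Since $\hat{\mathbb E}[\tilde v(X-\tilde X)\mid W]=0$ and $|q-1|\le\eta$, the conditional mean of (10) is within $C\lambda^{-1}(\eta\Gamma+\Gamma^2)$ of $\theta$. The conditional variance of $\check\theta$ has trace at most $C/(n\lambda^2)$. Bounding $\mathbb E\Gamma^2$ and $\mathbb E\Gamma^4$ by (8) proves the first claim.

If $r\le\epsilon$, take $\tilde\theta=\theta_\circ$ and use the whole sample, so that $\Gamma\le2\epsilon$. The resulting average minimizes the mean squared distance from $t$ to (10), which is a convex quadratic loss. ∎

## C Technical Tools

The first lemma is a form of the classical truncation inequalities for characteristic functions.

**Lemma 8.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. real random variables with $\mathbb P(|\sum_i\zeta_i|>2)\le1/20$. Then $n|\mathbb ET(\zeta_1)|\le C$ and $n\mathbb ET(\zeta_1)^2\le C$.*

*Proof.* Let $\varphi$ be the characteristic function of $\zeta_1$. For $|s|\le1/20$,
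$$
|\varphi(s)^n-1|\le2|s|+1/10\le1/5 .
$$
The principal logarithm of $\varphi(s)^n$ thus has modulus at most $1/4$. By continuity from $s=0$, we have $\varphi=\exp\{n^{-1}\operatorname{Log}(\varphi^n)\}$ on this interval. Hence $n|\varphi(s)-1|\le1/2$.

Averaging the real part over $s\in[0,1/20]$ gives
$$
n\,\mathbb E\Big[1-\frac{\sin(\zeta_1/20)}{\zeta_1/20}\Big]\le\frac12 .
$$
The integrand is at least $cT(\zeta_1)^2$, which proves the second claim. The imaginary part gives $n|\mathbb E\sin(\zeta_1/20)|\le1/2$. The first claim follows because $|T(y)-20\sin(y/20)|\le CT(y)^2$. ∎

**Lemma 9.** *Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$, and let $y\neq0$. Then $|\xi^\top y|\ge\|y\|/(2\sqrt d)$ with probability at least $3/16$, and $\xi^\top y\le-\|y\|/(2\sqrt d)$ with probability at least $3/32$.*

*Proof.* For unit $y$, the variable $(\xi^\top y)^2$ has mean $1/d$ and second moment $3/\{d(d+2)\}$. Apply the Paley–Zygmund inequality, and then symmetry. ∎

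**Lemma 10.** *Under Assumptions 1 and 3, suppose that $\nabla^2\ell(t;Z)\succeq c\chi XX^\top$ for all $t\in\mathbb B$, where $0\le\chi(Z)\le1$ and $\mathbb E[\chi\mid X,W]\ge cv$. Then any minimizer over $\mathbb B$ satisfies, for $k\in\{2,4\}$,*
$$
\mathbb E\|\hat\theta-\theta\|^k\le C\lambda^{-k}\,\mathbb E\|\nabla L_n(\theta)\|^k+C/(n\lambda^2).
$$

*Proof.* We have $\mathbb E[\chi XX^\top]\succeq c\,\hat{\mathbb E}[vXX^\top]\succeq c\lambda I_d$. By Chebyshev's inequality in the Frobenius norm, $L_n$ is $c\lambda$-strongly convex on $\mathbb B$ outside an event of probability $C/(n\lambda^2)$. Outside that event,
$$
0\ge L_n(\hat\theta)-L_n(\theta)\ge-\|\nabla L_n(\theta)\|\,\|\hat\theta-\theta\|+c\lambda\|\hat\theta-\theta\|^2 .
$$
On that event, $\|\hat\theta-\theta\|\le2$. ∎
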